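# Removing Unbounded Interaction: A Lusin-type Theorem for Functions of Independent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

McDiarmid-type inequalities are governed by a variance proxy and an interaction functional, at least one of which is evaluated at the worst point of the sample space. This paper shows that, for conditional variances, the gap between worst case and expectation can be removed by changing the function on a small event. Every square-integrable function of independent variables can be changed with probability at most $\varepsilon$ so that, at every point, both quantities are at most $C/\varepsilon$ times their original expectations. The constant is absolute and the order $1/\varepsilon$ is optimal. In contrast with Gaussian space, higher moments of the variance proxy do not improve the exponent, whereas bounded sub-Gaussian interaction makes the loss logarithmic. Bernoulli variables and U-statistics serve as applications.

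## 1. Introduction

Concentration inequalities control a function of many independent variables through its sensitivity to each of them. The model result is due to McDiarmid (1998): if changing the $k$-th argument never changes $f$ by more than $c_k$, then

$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le\exp\Big(\frac{-2t^2}{\sum_kc_k^2}\Big).$$

Much work has gone into relaxing this hypothesis. Kutin (2002), Combes (2015) and Warnke (2016) allow large differences on unlikely events. Maurer & Pontil (2021) replace $\sum_kc_k^2$ by the supremum of a variance proxy built from conditional sub-Gaussian or sub-exponential norms. Li & Liu (2024) and Eshima et al. (2026) treat heavy tails, again under uniform conditional bounds.

Following Maurer (2019), Li & Liu (2023) replace the supremum of the variance proxy by its expectation. The price is an interaction functional, which is itself a supremum. It is infinite even for the sample variance of Gaussian data.

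This exchange suggests a question about the functions themselves. *If the variance proxy and the interaction of $f$ are small in expectation, is $f$ equal, with high probability, to a function for which both are small everywhere?* Markov's inequality locates an event on which both are small. It does not say how to redefine $f$ outside that event, and we show that an extension with a comparable bound need not exist.

We answer the question affirmatively for conditional variances, on every product space and with the optimal dependence on the exceptional probability. We also show that the corresponding statement for the $L_p$ norm of the square root of the proxy, $1<p<\infty$, holds exactly when $p\le2$.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 contains applications. Section 5 examines other moment assumptions and bounded interaction, and Section 6 lists what remains open. Proofs are collected in the Appendix.

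## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent components with laws $\mu_1,\dots,\mu_n$ on a measurable space $\mathcal X$. Functions on $\mathcal X^n$ are real and measurable, and $\mathbb Ef$ means $\mathbb Ef(X)$. The letter $C$ denotes absolute constants, which may differ between occurrences.

The operator $S^l_z$ sets the $l$-th argument to $z$. The $k$-th centered conditional version of $f$ at $x$ is the random variable

$$f_k(X)(x)=f(x_1,\dots,X_k,\dots,x_n)-\mathbb Ef(x_1,\dots,X_k,\dots,x_n).$$

Let $\|\cdot\|_a$ be a norm that depends only on the law of a random variable. Examples are the $L_2$ norm and $\|Z\|_{\psi_2}=\sup_{p\in\mathbb N}(\mathbb EZ^{2p}/(2p-1)!!)^{1/2p}$.

**Definition 2.1.** The variance proxy of $f$ is the function

$$\Sigma_a(f)(x)=\sum_k\|f_k(X)\|_a^2(x).$$

We write $\Sigma=\Sigma_2$ for the sum of conditional variances.

**Definition 2.2.** The local interactions of $f$ are

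$$\Lambda(f)(x)=\sum_l\mathbb E_{Z\sim\mu_l}\sum_{k\ne l}\|f_k(X)-S^l_Zf_k(X)\|_2^2(x),$$

$$\Lambda^*_a(f)(x)=\sum_l\sup_{z}\sum_{k\ne l}\|f_k(X)-S^l_zf_k(X)\|_a^2(x).$$

The interaction functional of Li & Liu (2023) is $I_a(f)=2\sup_x\Lambda_a^*(f)^{1/2}$. Their refined functional $I_2'$ has an extra indicator inside $\mathbb E_Z$, so $I'_2(f)\le2\sup_x\Lambda(f)^{1/2}$.

Finally, let $\hat f=\mathbb Ef+\sum_k(\mathbb E[f|X_k]-\mathbb Ef)$ be the Hájek projection and let $v(f)$ be its variance. Then $v(f)\le\operatorname{Var}f\le\mathbb E\Sigma(f)$.

## 3. Main Results

### 3.1. From Expectation to Supremum

**Theorem 3.1.** *Let $\mathbb Ef^2<\infty$ and $0<\varepsilon<1$. There is $g:\mathcal X^n\to\mathbb R$ with $\mathbb P(f\ne g)\le\varepsilon$ such that*

$$\sup_x\Sigma(g)^{1/2}\le v(f)^{1/2}+C\Big(\frac{\mathbb E\Sigma(f)-v(f)}{\varepsilon}\Big)^{1/2},\qquad\sup_x\Lambda(g)\le\frac C\varepsilon\,\mathbb E\Lambda(f).$$

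*In particular, $\sup_x\Sigma(g)\le C\,\mathbb E\Sigma(f)/\varepsilon$ and $I_2'(g)^2\le C\,\mathbb E\Lambda(f)/\varepsilon$.*

Several comments are in order.

(1): A single function $g$ satisfies both bounds at every point, including points of the exceptional event. The constant depends neither on $n$ nor on the distributions. The theorem is structural and does not by itself improve Chebyshev's inequality for $f$.

(2): By (1) in the Appendix, $\mathbb E\Sigma(f)-v(f)\le\mathbb E\Lambda(f)/2$. So when the expected interaction is small, the worst-case proxy of $g$ is bounded by the true variance of $f$ with leading constant one.

(3): The closest earlier results concern Sobolev functions. In Euclidean space they go back to Calderón & Zygmund (1961), Liu (1977) and Acerbi & Fusco (1984), with constants depending on the dimension. Ambrosio, Bruè & Trevisan (2018) proved a dimension-free first-order theorem in Gaussian space; see also Shaposhnikov (2019).

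The first-order arguments show that $f$ is Lipschitz on a large set, from which it extends as a supremum of Lipschitz functions. That route is closed here. For fair bits, each function $x_k$ has $\Sigma=1/4$, but $\max_kx_k$ has $\Sigma=n/4$ at the origin. For Boolean $f$, Friedgut (1998) and Hatami (2009) give approximating juntas and decision trees, with bounds exponential in the total influence. We know of no earlier version of either bound in Theorem 3.1, even for real functions of fair bits.

(4): The proof has three steps.

- An obstacle problem replaces $f$ by a function $h$ with bounded Laplacian and half-Laplacian. Such decompositions go back to Brézis & Strauss (1973). Ouyang, Spector & Stockdale (2026) used the fractional one for Riesz transforms, and Wang (2026) used it on graphs.
- We smooth $h$ at a scale $\tau(x)$ that vanishes outside a small event.
- We make $\tau$ regular enough for this smoothing to be harmless. It plays the role of the regularized distance of Calderón and Zygmund. Its construction is the main new ingredient, and rests on a discrete, dimension-free form of Glaeser's inequality (Glaeser, 1963).

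### 3.2. Optimality

**Proposition 3.2.** *For each $0<\varepsilon<1/10$ there is a function $f$ of three independent variables, with $\mathbb E\Lambda(f)>0$, such that $\mathbb P(f\neq g)\le\varepsilon$ implies*

$$\sup_x\Sigma(g)\ge\frac{\mathbb E\Sigma(f)}{8\varepsilon},\qquad\sup_x\Lambda(g)\ge\frac{\mathbb E\Lambda(f)}{30\varepsilon}.$$

## 4. Applications

### 4.1. Bernoulli Variables

For biased bits the theorem covers every norm, including the sub-Gaussian and sub-exponential ones, and the unrefined functional $I_a$.

**Theorem 4.1.** *Let $\mathcal X=\{0,1\}$, let the $X_k$ be Bernoulli with a common parameter $\theta\in(0,1)$, and let $0<\varepsilon<1$. For every $f$ there is $g$ with $\mathbb P(f\ne g)\le\varepsilon$ such that, for all norms $\|\cdot\|_a$,*

$$\sup_x\Sigma_a(g)\le\frac C\varepsilon\,\mathbb E\Sigma_a(f),\qquad I_a(g)^2\le\frac C\varepsilon\,\mathbb E\Lambda_a^*(f).$$

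Since $C$ does not depend on $\theta$, this applies to any statistic of a sparse binomial random graph.

### 4.2. U-statistics

Let the $X_k$ be identically distributed. Let $H$ be a symmetric kernel of degree $m\le n/2$, and put $U(x)=\binom nm^{-1}\sum_{|S|=m}H(x_S)$. Write $\sigma^2=\operatorname{Var}H$ and $\sigma_1^2=\operatorname{Var}\mathbb E[H|X_1]$.

**Theorem 4.2.** *If $\sigma<\infty$ and $0<\varepsilon<1$, there is $g$ with $\mathbb P(U\neq g)\le\varepsilon$ and*

$$\sup_x\Sigma(g)^{1/2}\le\frac{m\sigma_1}{\sqrt n}+\frac{Cm\sigma}{n\sqrt\varepsilon},\qquad I_2'(g)\le\frac{Cm\sigma}{n\sqrt\varepsilon}.$$

For $U$ itself, Li & Liu (2023) obtain $I_a(U)\le4m^2b/n$, where $b$ bounds the conditional norms of the kernel uniformly. After the modification, the factor $m^2$ becomes $m$ and no such $b$ is needed.

## 5. Refined Results

In Gaussian space, Ambrosio et al. (2018) obtain a Lipschitz constant $C_p\varepsilon^{-1/p}\|\nabla f\|_p$ for every $1<p<\infty$. On general product spaces the analogue stops at $p=2$.

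**Theorem 5.1.** *(1) Let $1<p\le2$, $\mathbb Ef^2<\infty$ and $0<\varepsilon<1$. There is $g$ with $\mathbb P(f\ne g)\le\varepsilon$ and*

$$\sup_x\Sigma(g)^{1/2}\le C_p\,\varepsilon^{-1/p}\,\|\Sigma(f)^{1/2}\|_p,$$

*where $C_p$ depends only on $p$.*

*(2) This fails for every $p>2$. In fact, there are functions $f^{(N)}$ of i.i.d. Bernoulli variables with two properties:*

- *$\sup_N\|\Sigma(f^{(N)})\|_p<\infty$ for all $p<\infty$.*
- *For each $\delta>0$ there is $c>0$ such that, for large $N$, every $g$ with $\mathbb P(f^{(N)}\ne g)\le c/N$ has $\sup_x\Sigma(g)\ge cN^{1-\delta}$.*

For large $N$, the proxy in this example is at most $N^\delta$ outside an event of probability $N^{-100}$. Yet every function that agrees with $f^{(N)}$ off that event has proxy at least $cN^{1-\delta}$ somewhere.

After rescaling, the same example works for $\Sigma_{\psi_2}$. Bounded interaction excludes it, and so does more than control the moments of the proxy.

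**Theorem 5.2.** *If $\mathbb E\Sigma_{\psi_2}(f)$ and $I_{\psi_2}(f)$ are finite and $0<\varepsilon<1$, there is $g$ with $\mathbb P(f\neq g)\le\varepsilon$ and*

$$\sup_x\Sigma_{\psi_2}(g)\le400\,\mathbb E\Sigma_{\psi_2}(f)+100\,I_{\psi_2}(f)^2\ln(3/\varepsilon).$$

## 6. Conclusion

A change on an event of probability $\varepsilon$ turns expected conditional variances and expected interaction into uniform bounds, at the optimal cost $1/\varepsilon$. For the sub-Gaussian and sub-exponential norms, and for the unrefined functional $I_a$, we have proved this only for i.i.d. Bernoulli variables. Their general case remains open, as does the case $p=1$ of Theorem 5.1.

## A. Proof of Main Results

Let $\mathbb E_k$ integrate out the $k$-th argument. Put $\Delta_k=1-\mathbb E_k$ and $\Delta=\sum_k\Delta_k$. With the Hoeffding projections

$$\Pi_j=\sum_{|S|=j}\prod_{k\in S}\Delta_k\prod_{k\notin S}\mathbb E_k,$$

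define $\varphi(\Delta)=\sum_{j=0}^n\varphi(j)\Pi_j$. When $\varphi(0)=0$, the inverse is taken on centered functions. These operators act on $L_2$, and also pointwise on bounded functions. Inequalities between bounded functions are meant at every point. Orthogonality gives

$$\mathbb E\Sigma(f)=\sum_jj\|\Pi_jf\|_2^2,\qquad\mathbb E\Lambda(f)=2\sum_{k\ne l}\|\Delta_k\Delta_lf\|_2^2=2\sum_jj(j-1)\|\Pi_jf\|_2^2.\tag{1}$$

For $e=(k,y)$, let $x^e$ be $x$ with $x_k$ replaced by $y$, and let $\partial_eh(x)=h(x^e)-h(x)$. Write $\int de$ for $\sum_k\int\mu_k(dy)$, so that $\Delta h=-\int\partial_eh\,de$. Define the pointwise seminorms

$$|\nabla h|^2=\int(\partial_eh)^2de,\qquad|\nabla^2h|^2=\iint(\partial_e\partial_{e'}h)^2\,de\,de',$$

where $e$ and $e'$ range over distinct coordinates. Then $\Sigma(h)\le|\nabla h|^2$ and $\Lambda(h)\le|\nabla^2h|^2$. In each of these inequalities the right side has twice the expectation of the left. Hence

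$$\mathbb E|\nabla^dh|^2\le4\|\Delta^{d/2}h\|_2^2,\qquad d=1,2.\tag{2}$$

The operator $P_t=e^{-t\Delta}$ resamples each coordinate independently with probability $1-e^{-t}$. The resolvent $R_t=(1+t\Delta)^{-1}$ is a Markov operator, and

$$R_t^d=\int_0^\infty s^{d-1}e^{-s}P_{ts}\,ds\quad(d=1,2),\qquad t\Delta R_t=1-R_t,\qquad\frac{d}{dt}R_t=-\Delta R_t^2.$$

The first lemma collects standard semigroup estimates.

**Lemma A.1.** *For bounded $h$, $t>0$ and $d\in\{1,2\}$:*

*(i) $|\nabla^dR_th|\le R_t|\nabla^dh|$. If $h\ge0$, then also $|\nabla\sqrt{R_th}|^2\le R_t|\nabla\sqrt h|^2$.*

*(ii) $|\nabla^dR_t^dh|\le2t^{-d/2}\sup|h|$.*

*(iii) $|\Delta R_th|\le3t^{-1/2}\sup|\Delta^{1/2}h|$.*

*Proof.* (i) Use the same resampled coordinates and the same new values for all starting points. If $x$ is sent to $Z$, then $x^e$ is sent to $Z$ when the coordinate of $e$ is resampled, and to $Z^e$ otherwise. Thus

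$$|\partial_eR_th|\le R_t|\partial_eh|,\quad|\partial_e\partial_{e'}R_th|\le R_t|\partial_e\partial_{e'}h|,\quad(\partial_e\sqrt{R_th})^2\le R_t(\partial_e\sqrt h)^2.$$

The last is the triangle inequality in $L_2$. Now integrate, using Minkowski's inequality for the first two.

(ii) Fix $x$ and put $\kappa=e^{-t}$. Then $P_th(x)$ is the mean of $h$ under the product of the measures $\pi_k=\kappa\delta_{x_k}+(1-\kappa)\mu_k$. Let $H_k$ and $H_{kl}$ be the Hoeffding components of $h$ of orders one and two under this product. For $e,e'$ in coordinates $k\neq l$,

$$\partial_eP_th(x)=\kappa\,\partial_eH_k(x),\qquad\partial_e\partial_{e'}P_th(x)=\kappa^2\partial_e\partial_{e'}H_{kl}(x).$$

Every bounded $\varphi$ on $\mathcal X$ satisfies

$$\kappa^2\int(\varphi(y)-\varphi(x_k))^2\mu_k(dy)\le\frac{\kappa}{1-\kappa}\operatorname{Var}_{\pi_k}\varphi\le\frac1t\int\varphi^2d\pi_k.$$

Apply this once to $H_k$ and twice to $H_{kl}$. Orthogonality yields $|\nabla^dP_th|\le\sqrt d\,t^{-d/2}\sup|h|$. The integral formula for $R_t^d$ gives (ii).

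(iii) We have

$$\Delta^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-P_s)s^{-3/2}ds.\tag{3}$$

Since $1-P_s=\int_0^s\Delta P_r\,dr$, the operator $(1-P_s)R_t$ has norm at most $2\min(1,s/t)$ on bounded functions. So $\Delta^{1/2}R_t$ has norm at most $4/\sqrt{\pi t}$. □

The next lemma is a form of the classical filling scheme (see Rost, 1971).

**Lemma A.2.** *Let $b\ge0$ be bounded with $\mathbb Eb<1$. There is a bounded $u\ge0$ with*

$$b-1\le\Delta u\le b,\qquad\mathbb P(u>0)\le\mathbb Eb,\qquad R_tb\le1+u/t\quad(t>0).$$

*Proof.* The map $Tw=(w+(b-1-\Delta w)/n)_+$ is monotone, because $1-\Delta/n=n^{-1}\sum_k\mathbb E_k$. Choose a constant $c$ such that $w=c+\Delta^{-1}(b-\mathbb Eb)\ge0$. Then $Tw\le w$, so $T^j0$ increases to a bounded fixed point $u$.

Where $u>0$ we have $\Delta u=b-1$. Where $u=0$ we have $b-1\le\Delta u\le0$. Hence $b-1\le\Delta u\le b-\mathbb I_{\{u>0\}}$, and taking expectations bounds $\mathbb P(u>0)$. Finally, $R_tb\le1+R_t\Delta u=1+(u-R_tu)/t$. □

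We now prove the Glaeser-type inequality. Only the Laplacian is assumed bounded.

**Lemma A.3.** *If $u\ge0$ is bounded and $|\Delta u|\le1$, then $|\nabla\sqrt u|\le36$.*

*Proof.* Let $L=\sup|\nabla\sqrt u|$, which is finite. Fix $x$ and put $t=u(x)$. If $t=0$, then $|\nabla\sqrt u|^2(x)=-\Delta u(x)\le1$.

Otherwise let $\rho=\sqrt{u+t}$, so that $|\nabla\rho|\le L$. The identity $|\nabla\rho|^2=2\rho\Delta\rho-\Delta u$ gives

$$R_t\big(|\nabla\rho|^2/\rho\big)(x)\le\frac{2(\rho-R_t\rho)(x)}t+\frac1{\sqrt t}\le\frac2{\sqrt t}.$$

Put $V=R_t\rho^2$ and $w=tR_t\Delta u$. Then $u=V-t+w$, with $|w|\le t$ and $|\nabla w|\le2\sqrt t$. In particular $V\le u+2t$, so $R_t\rho(x)\le\sqrt{3t}$. By Cauchy–Schwarz, $R_t|\nabla\rho|(x)\le2$. Lemma A.1(i) now gives

$$|\nabla\sqrt V|^2(x)\le R_t|\nabla\rho|^2(x)\le2L.$$

Moreover, $\sqrt{V(x)}+\sqrt{V(x^e)}\le4(\sqrt{u(x)}+\sqrt{u(x^e)})$. Dividing $\partial_eu=\partial_eV+\partial_ew$ by $\sqrt{u(x)}+\sqrt{u(x^e)}$, we get at $x$

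$$|\partial_e\sqrt u|\le4|\partial_e\sqrt V|+|\partial_ew|/\sqrt t.$$

Therefore $L\le4\sqrt{2L}+2$, which forces $L\le36$. □

The following lemma finds the scale at which a function must be smoothed.

**Lemma A.4.** *Let $d\in\{1,2\}$ and let $h$ be bounded with $|\Delta^{d/2}h|\le1$. There is a bounded $u\ge0$ with $|\Delta u|\le1$, $\mathbb P(u>0)\le\frac14\|\Delta^{d/2}h\|_2^2$ and*

$$|\nabla^dR_th|\le88+6\ln^+(4u/t)\qquad(t>0).$$

*Proof.* Write $\phi_t=|\nabla^dR_th|$ and $\gamma=\|\Delta^{d/2}h\|_2^2\le1$. Lemma A.1(ii) and (iii) give $|\nabla^d\Delta R_t^2h|\le6/t$. Integrating in $t$, and separately using $R_t=R_t^2+t\Delta R_t^2$ with Lemma A.1(i), we obtain

$$|\phi_t-\phi_s|\le6|\ln(t/s)|,\qquad\phi_t\le R_t\phi_t+6.\tag{4}$$

Apply Lemma A.2 to $b=|\nabla^dh|^2/64$, and let $B$ be the set where the solution is positive. By (2), $\mathbb P(B)\le\gamma/16$. Outside $B$ we have $\phi_t^2\le64R_tb\le64$ for all $t$.

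Next apply Lemma A.2 to $4\mathbb I_B$, and let $u$ be a quarter of the solution. Then $|\Delta u|\le1$, $\mathbb P(u>0)\le\gamma/4$ and $R_t\mathbb I_B\le1/4+u/t$.

Let $L=\sup\{\phi_t(x):t>0,\ t\ge4u(x)\}$, which is finite. By (4), $\phi_t\le L+6\ln^+(4u/t)$ everywhere. Consequently

$$\phi_t\le8+L\,\mathbb I_B+24u/t.$$

If $t\ge4u(x)$, then $R_t\mathbb I_B(x)\le1/2$ and $R_tu(x)\le u(x)+t\le5t/4$. The second part of (4) gives $\phi_t(x)\le44+L/2$. Hence $L\le88$. □

Letting $t\downarrow0$ shows that $|\nabla^dh|\le88$ where $u=0$. We use this below whenever the scale is zero.

**Lemma A.5.** *Let $h$ and $\tau\ge0$ be bounded, and put $G(z)=(R_{\tau(z)}h)(z)$. Fix $x$, and set $t=\tau(x)$ and $\ell=|\nabla\sqrt\tau|(x)$.*

*(i) If $|\Delta^{1/2}h|\le1$, then $|\nabla G|(x)\le|\nabla R_th|(x)+6\ell$.*

*(ii) If $|\Delta h|\le1$, then $|\nabla^2G|(x)\le|\nabla^2R_th|(x)+|\nabla^2\tau|(x)+8\ell+42\ell^2$.*

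*Proof.* Let $F_s=R_sh$ for $s\ge0$ and $F_s=h$ for $s<0$.

(i) We have $\partial_eG(x)=\partial_eF_t(x)+(F_{\tau(x^e)}-F_t)(x^e)$. By Lemma A.1(iii), the last term has absolute value at most $6|\partial_e\sqrt\tau(x)|$.

(ii) Here $F_s$ is 1-Lipschitz in $s$. For $s>0$, its second derivative $2\Delta^2R_s^3h$ is bounded by $4/s$. Lemma A.1(ii) gives, for $s,s'\ge0$,

$$|\nabla(F_s-F_{s'})|\le4|\sqrt s-\sqrt{s'}|.\tag{5}$$

Put $z=(x^e)^{e'}$, $\delta=\partial_e\tau(x)$ and $\delta'=\partial_{e'}\tau(x)$. Then

$$\begin{aligned}\partial_e\partial_{e'}G(x)={}&\partial_e\partial_{e'}F_t(x)+(F_{\tau(z)}-F_{t+\delta+\delta'})(z)\\&+\partial_{e'}(F_{t+\delta}-F_t)(x^e)+\partial_e(F_{t+\delta'}-F_t)(x^{e'})\\&+(F_{t+\delta+\delta'}-F_{t+\delta}-F_{t+\delta'}+F_t)(z).\end{aligned}$$

The second term is bounded by $|\partial_e\partial_{e'}\tau(x)|$. For fixed $e$, (5) bounds the $L_2(de')$ norm of the third by $4|\partial_e\sqrt\tau(x)|$. Its norm in $L_2(de\,de')$ is therefore at most $4\ell$. The fourth term is symmetric.

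For the last term, let $\eta=|\partial_e\sqrt\tau(x)|$ and $\eta'=|\partial_{e'}\sqrt\tau(x)|$, and assume by symmetry that $\eta\le\eta'$. Note that $|\delta|\le\eta(2\sqrt t+\eta)$, and likewise for $\delta'$.

- If $\eta'\ge\sqrt t/10$, the term is bounded by $2|\delta|\le42\eta\eta'$.
- Otherwise $|\delta|\le2.1\eta\sqrt t$ and $|\delta'|\le2.1\eta'\sqrt t$. All four times exceed $t/2$, so the term is bounded by $8|\delta\delta'|/t\le42\eta\eta'$.

Its norm in $L_2(de\,de')$ is thus at most $42\ell^2$. □

To use part (ii) we need a scale with bounded second differences. We obtain one by smoothing a function at a scale determined by the function itself.

**Lemma A.6.** *Let $u_0\ge0$ be bounded with $|\Delta u_0|\le1$. There is a bounded $\tau\ge u_0/6$ with*

$$\mathbb P(\tau>0)\le2\mathbb P(u_0>0),\qquad|\nabla\sqrt\tau|\le C,\qquad|\nabla^2\tau|\le C.$$

*Proof.* Define $u_{i+1}$ by applying Lemma A.4 to $h=u_i$ with $d=2$. Since $\Delta u_i$ is centered and is nonpositive where $u_i=0$,

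$$\|\Delta u_i\|_2^2\le\mathbb E|\Delta u_i|=2\mathbb E(\Delta u_i)_+\le2\mathbb P(u_i>0).$$

Thus $\mathbb P(u_{i+1}>0)\le\mathbb P(u_i>0)/2$. The $u_i$ are bounded uniformly in $i$, because $u_i-\mathbb Eu_i=\Delta^{-1}\Delta u_i$ and each $u_i$ with $i\ge1$ has a zero. Put

$$u=\sum_{i\ge0}2^{-i-1}u_i.$$

Then $|\Delta u|\le1$ and $\mathbb P(u>0)\le2\mathbb P(u_0>0)$.

The map $s\mapsto R_su(x)$ is 1-Lipschitz. So the equation $2s=R_su(x)$ has a unique solution $s=\tau(x)\ge0$, and $u/3\le\tau\le u$. The function $\tau$ is measurable, since $\{\tau\le s\}=\{R_su\le2s\}$. Also $u_i\le6\cdot2^i\tau$ for every $i$.

Fix $x$ and put $t=\tau(x)$. The defining equation gives $2|\partial_e\tau|\le|\partial_eR_tu|+|\partial_e\tau|$ at $x$. As $R_tu=u-tR_t\Delta u$, it follows that, at $x$,

$$|\partial_e\sqrt\tau|\le\sqrt3\,|\partial_e\sqrt u|+\sqrt t\,|\partial_eR_t\Delta u|.$$

Lemmas A.3 and A.1(ii) give $|\nabla\sqrt\tau|\le36\sqrt3+2$.

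By the choice of $u_{i+1}$,

$$|\nabla^2R_tu|(x)\le\sum_{i\ge0}2^{-i-1}\big(88+6\ln(48\cdot2^i)\big)\le C.$$

Now apply Lemma A.5(ii) to $h=u$, for which $G=2\tau$. We get $2|\nabla^2\tau|\le|\nabla^2\tau|+C$, as required. □

**Proposition A.7.** *Let $A=\alpha\Delta^{1/2}+\beta\Delta$ with $\alpha>0$ and $\beta\ge0$. For $f\in L_2$ and $1<p\le2$ there is a bounded $g$ with*

$$\mathbb P(f\ne g)\le2\|Af\|_p^p,\qquad\alpha|\nabla g|\le C,\qquad\beta|\nabla^2g|\le C.$$

*Proof.* The functional $h\mapsto\frac12\langle h,Ah\rangle+\mathbb E|f-h|$ is convex and continuous on $L_2$. It is coercive, being at least $\frac\alpha2\operatorname{Var}h+|\mathbb Eh-\mathbb Ef|$. Let $h$ be a minimizer, and put $\zeta=Ah$ and $\gamma=\|\zeta\|_2^2$. The optimality condition says that, almost surely, $|\zeta|\le1$ and $\zeta(f-h)=|f-h|$. Hence $\mathbb P(f\neq h)\le\gamma$.

If $M$ is one of the $L_1$ contractions $P_s$ or $\mathbb E_k$, then

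$$\langle(1-M)(f-h),\zeta\rangle\ge\|f-h\|_1-\|M(f-h)\|_1\ge0.$$

By (3), $\langle A(f-h),\zeta\rangle\ge0$. With $q=p/(p-1)\ge2$, this gives $\gamma\le\langle Af,\zeta\rangle\le\|Af\|_p\gamma^{1/q}$. So $\gamma\le\|Af\|_p^p$.

Choose a version of $\zeta$ bounded by one everywhere, and take $h=\mathbb Eh+A^{-1}\zeta$. The operator $(1+(\beta/\alpha)\Delta^{1/2})^{-1}$ is an average of the $P_s$, by Bochner subordination, and it maps $\zeta$ to $\alpha\Delta^{1/2}h$. Therefore $|\alpha\Delta^{1/2}h|\le1$ and $|\beta\Delta h|\le2$. By the spectral decomposition, both functions have squared $L_2$ norm at most $\gamma$.

Apply Lemma A.4 to $\alpha h$ with $d=1$ and to $\beta h/2$ with $d=2$, obtaining $u'$ and $u''$. Let $\tau$ come from Lemma A.6 with $u_0=(u'+u'')/2$. Then $u',u''\le12\tau$, and

$$\mathbb P(\tau>0)\le2(\gamma/4+\gamma/16)\le\gamma.$$

Define $g(x)=(R_{\tau(x)}h)(x)$. It equals $h$ where $\tau=0$, so $\mathbb P(f\ne g)\le2\gamma$. At $t=\tau(x)$, Lemma A.4 bounds $\alpha|\nabla R_th|(x)$ and $\beta|\nabla^2R_th|(x)$ by $C$. Lemmas A.5 and A.6 transfer both bounds to $g$. □

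### A.1. Proof of Theorem 3.1

Take an everywhere additive version of $\hat f$, and let $r=f-\hat f$. If $r=0$ almost surely, take $g=\hat f$. Otherwise, by (1),

$$\|\Delta^{1/2}r\|_2^2=\mathbb E\Sigma(f)-v(f),\qquad\|\Delta r\|_2^2=\sum_{j\ge2}j^2\|\Pi_jf\|_2^2\le\mathbb E\Lambda(f).$$

Apply Proposition A.7 to $r$ with $p=2$ and

$$\alpha=\frac{\sqrt{\varepsilon/8}}{\|\Delta^{1/2}r\|_2},\qquad\beta=\frac{\sqrt{\varepsilon/8}}{\|\Delta r\|_2}.$$

Since $2\|Ar\|_2^2\le\varepsilon$, the resulting function $\tilde r$ differs from $r$ with probability at most $\varepsilon$. Put $g=\hat f+\tilde r$. The conditional versions of $\hat f$ do not depend on $x$. Hence, at every point,

$$\Sigma(g)^{1/2}\le v(f)^{1/2}+C/\alpha,\qquad\Lambda(g)=\Lambda(\tilde r)\le C/\beta^2.\qquad\square$$

### A.2. Proof of Proposition 3.2

Let $X_1$ be Bernoulli with parameter $\theta=5\varepsilon$, let $X_2,X_3$ be uniform signs, and put $f=x_1x_2x_3$. Every atom has probability greater than $\varepsilon$, so $g=f$ on all atoms.

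We have $\Sigma(f)=\theta(1-\theta)+2x_1$, whose maximum is at least $2$ and whose mean is at most $15\varepsilon$. At $x_1=1$, the pair $(k,l)=(2,3)$ contributes $2$ to $\Lambda(f)$. By (1), $\mathbb E\Lambda(f)\le12\|f\|_2^2=60\varepsilon$. □

## B. Proof of Applications

### B.1. Bernoulli Variables

Let $D_k=S^k_1-S^k_0$, $\kappa_a=\|X_1-\theta\|_a$ and $Q(f)=\sum_{k\ne l}(D_kD_lf)^2$. Since $f_k(X)=(X_k-\theta)D_kf$,

$$\Sigma_a(f)=\kappa_a^2\sum_k(D_kf)^2,\qquad\Lambda_a^*(f)=\kappa_a^2Q(f).$$

Resampling changes a given bit with probability at least $\theta(1-\theta)=\kappa_2^2$, and with probability $2\kappa_2^2$ on average. As $D_kD_lf$ does not depend on $x_l$, we have $\Lambda(g)\ge\kappa_2^4Q(g)$ and $\mathbb E\Lambda(f)=2\kappa_2^4\mathbb EQ(f)$. Theorem 3.1 now gives both bounds. □

### B.2. U-statistics

Hoeffding's variance formula gives $v(U)=m^2\sigma_1^2/n$ and

$$\|\Pi_jU\|_2^2=\binom mj\binom nj^{-1}\|\Pi_jH\|_2^2\le(m/n)^j\|\Pi_jH\|_2^2.$$

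Since $m/n\le1/2$ and $j(j-1)2^{2-j}\le3$, formula (1) yields $\mathbb E\Lambda(U)\le6m^2\sigma^2/n^2$. It also gives $\mathbb E\Sigma(U)-v(U)\le\mathbb E\Lambda(U)/2$. Apply Theorem 3.1. □

## C. Proof of Refined Results

### C.1. Proof of Theorem 5.1(1)

We use the following case of Junge et al. (2018, Theorem A1). Let $\mathcal A$ be the Fourier multiplier on $\mathbb T^n$ given by a conditionally negative length function on $\mathbb Z^n$, and put $\Gamma(h)=h\mathcal Ah-\frac12\mathcal A(h^2)$. For real $h$ and $2\le q<\infty$,

$$\|\Gamma(h)^{1/2}\|_q\le c_q\|\mathcal A^{1/2}h\|_q,$$

where $c_q$ depends only on $q$.

The length that counts nonzero entries gives $\mathcal A=\Delta$ and $\Gamma(h)=|\nabla h|^2/2$. The inequality then holds on every product space. Indeed, a measurable function depends on each $X_k$ through one real random variable, which can be realized as a function of a uniform variable.

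Let $q=p/(p-1)$. For bounded centered $w$ and $h=\Delta^{-1/2}w$, conditional Cauchy–Schwarz and Hölder's inequality give

$$\langle\Delta^{1/2}f,w\rangle=\sum_k\langle\Delta_kf,\Delta_kh\rangle\le\mathbb E\sqrt{\Sigma(f)\Sigma(h)}\le\sqrt2c_q\|\Sigma(f)^{1/2}\|_p\|w\|_q.$$

Hence $\|\Delta^{1/2}f\|_p\le2\sqrt2c_q\|\Sigma(f)^{1/2}\|_p$. We may assume $f$ is not almost surely constant. Apply Proposition A.7 with $\beta=0$ and $\alpha=(\varepsilon/2)^{1/p}/\|\Delta^{1/2}f\|_p$. □

### C.2. Proof of Theorem 5.1(2)

For $N\ge2$, take independent Bernoulli variables with parameter $\theta=1/N$: one variable $\xi_i$ for each $i\le N$, and one variable $Y_T$ for each $T\subseteq\{1,\dots,N\}$. Identify $\xi$ with the set $K=\{i:\xi_i=1\}$, and put

$$F(K,Y)=\sum_{T\subseteq K}Y_T,\qquad f^{(N)}=F/\sqrt{\theta(1-\theta)}.$$

*Moments.* With $D$ as in B.1,

$$\Sigma(f^{(N)})=\sum_T(D_TF)^2+\sum_i(D_iF)^2\le2^{|K|}+(|K|+1)^2W^2,$$

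where $W$ counts the sets $T$ with $Y_T=1$ and $|T\setminus K|\le1$. Given $K$, the variable $W$ is binomial with mean at most $2^{|K|+1}$. Also $\mathbb Ee^{s|K|}\le\exp(e^s)$ for all $s$. So each moment of $\Sigma(f^{(N)})$ is bounded uniformly in $N$.

*Lower bound.* Fix an integer $r\ge\max(3,2/\delta)$, and suppose that $\mathbb P(f^{(N)}\neq g)\le1/(12\,r!\,N)$. Put $G=\sqrt{\theta(1-\theta)}\,g$ and $\lambda^2=\sup_x\Sigma(g)$. At every point,

$$\sum_T(D_TG)^2+\sum_i(D_iG)^2\le\lambda^2.\tag{6}$$

Let $K_j$ consist of the first $j$ indices in a uniformly random ordering independent of $Y$, and set $T=K_r$. For $b\in\{0,1\}$, let $Y^b$ be $Y$ with $Y_T$ set to $b$.

The point $(T,Y^b)$ has the law of $(K,Y)$ conditioned on $\{|K|=r,\ Y_K=b\}$. For large $N$, this event has probability at least $1/(3\,r!\,N)$. So with probability at least $1/2$, we have $G=F$ at both $(T,Y^0)$ and $(T,Y^1)$. Since $D_TF(T,Y)=1$,

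$$\mathbb E|D_TG(K_r,Y)|\ge1/2.$$

For $j\ge r$, the next index is uniform among $N-j$ choices. Hence (6) and Cauchy–Schwarz give

$$\mathbb E|G(K_{j+1},Y^b)-G(K_j,Y^b)|\le\lambda/\sqrt{N-j}.$$

Take $s=\lceil rN^{1/r}\rceil$. Given $K_s$ and $Y$, the set $T$ is uniform among $\binom sr\ge N$ choices. So (6) also gives $\mathbb E|D_TG(K_s,Y)|\le\lambda/\sqrt N$. Combining the three estimates,

$$\frac12\le\frac\lambda{\sqrt N}+\frac{2s\lambda}{\sqrt{N-s}}.$$

Thus $\lambda^2\ge c_rN^{1-2/r}\ge c_rN^{1-\delta}$ for large $N$. Taking $\delta<1-2/p$ and $\varepsilon$ of order $1/N$ rules out part (1) for $p>2$. □

### C.3. Proof of Theorem 5.2

Write $\rho=\Sigma_{\psi_2}(f)^{1/2}$, $s^2=\mathbb E\rho^2$ and $I=I_{\psi_2}(f)$. Put $b_k(x)=\sup_z|S_z^k\rho(x)-\rho(x)|$. The triangle inequality gives $\sum_kb_k^2\le I^2/4$. If $I=0$, then $\rho$ is constant and $g=f$ works.

Otherwise assume $\mathbb Ef=0$. Theorem 3.2 and Lemmas A.6–A.7 of Li & Liu (2023) give, for $t>0$,

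$$\mathbb P(|f|>t)\le2\exp\Big(\frac{-t^2}{16s^2+2\sqrt2It}\Big),\qquad\mathbb P(\rho^2>s^2+t)\le\exp\Big(\frac{-t^2}{2I^2s^2+I^2t}\Big).$$

Define

$$\lambda^2=16s^2+4I^2\ln(3/\varepsilon),\qquad w=\frac\lambda I(2\lambda-\rho)_+,\qquad g=\max(-w,\min(f,w)).$$

Then $g=f$ unless $\rho>\lambda$ or $|f|>\lambda^2/I$. These events have probabilities at most $\varepsilon/3$ and $2\varepsilon/3$.

Fix $x$, and let $z,z'$ be two points obtained from $x$ by changing the $k$-th coordinate. Then

$$|g(z)-g(z')|\le|f(z)-f(z')|+2\lambda b_k(x)/I.$$

Symmetrization gives $\|g_k(X)\|_{\psi_2}\le2\|f_k(X)\|_{\psi_2}+2\lambda b_k/I$ at $x$. If $\rho(x)\le2\lambda$, this yields $\Sigma_{\psi_2}(g)(x)\le25\lambda^2$.

If $\rho(x)>2\lambda$, then $|g(z)|\le\lambda b_k(x)/I$ for all such $z$, and so $\Sigma_{\psi_2}(g)(x)\le\lambda^2$. □
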